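# On integer max-linear systems and programs: a short proof under Property OneFP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butkovič and MacCaig proved that two-sided max-linear systems and programs are solvable over the integers in polynomial time under Property OneFP. This property says that, in each equation, exactly one pair of coefficients from opposite sides has equal fractional parts.

We give a short, self-contained proof. Under this property the system reduces to two inequalities, $Gx\le u$ and $Pu\le x$. Eliminating $x$ gives their solvability criterion. Eliminating $u$ gives all integer solutions, and solves a program with $m$ equations and $n$ variables in $\mathcal O(mn+n^3)$ operations. Separately, for arbitrary finite data of absolute value at most a positive integer $K$, we solve the program in $\mathcal O(mn^2K)$ operations.

## 1. Introduction

The subject of this paper is a theorem of Butkovič and MacCaig [5] on integer solutions in max-algebra.

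Write $\varepsilon=-\infty$, $\overline{\mathbb R}=\mathbb R\cup\{\varepsilon\}$ and $\overline{\mathbb Z}=\mathbb Z\cup\{\varepsilon\}$. Sums and products of matrices and vectors over $\overline{\mathbb R}$ are defined by
$$(A\oplus B)_{ij}=\max(a_{ij},b_{ij}),\qquad (AB)_{ij}=\max_s\,(a_{is}+b_{sj}).$$
We look for integer solutions of the system with separated variables
$$Ax=By \tag{1.1}$$
and of the two-sided system
$$Ax=Bx. \tag{1.2}$$
For $f\in\mathbb R^n$ we also consider the *integer max-linear program* (IMLP)
$$f(x)=\max_j\,(f_j+x_j)\to\min\text{ or }\max,\qquad Ax\oplus c=Bx\oplus d,\quad x\in\mathbb Z^n. \tag{1.3}$$
To *solve* it means to find an optimal solution, or to establish that it is infeasible or unbounded. The coefficients need not be integers. Such problems model the synchronisation of processors whose starting times are discrete [5].

The main result of [5] is that all three problems are polynomially solvable under Property OneFP, which we recall in Section 3.1. It consists of a cycle-mean criterion for (1.1) [5, Theorem 4.6], running times for (1.1) and (1.2) [5, Corollaries 4.7 and 4.9], and running times for the IMLP [5, Proposition 6.2]. The last part assumes finite data and pairwise distinct fractional parts of the $f_j$.

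The proof in [5] scales the rows of (1.1) by an unknown vector, applies the set-covering theory of one-sided systems, and distinguishes integer from non-integer entries. System (1.2) is reduced to (1.1) by appending an identity block. The IMLP then requires bounds on the objective, attainment results and two bisection algorithms. The closest later work is [6], where the same authors replace bisection by a strongly polynomial method. It builds on the criterion of [5] and reads the optima off a Kleene star. That idea, and strong polynomiality itself, are due to them.

In Section 3, we derive the results for both systems from a single equivalence involving two matrices $G$ and $P$. The product $GP$ is the transpose of the matrix in the criterion of [5], while $PG$ describes the solutions themselves. This factorisation is our simplification: it removes the set coverings, the case distinction and the identity block. In Section 4, we solve the IMLP from $PG$, without the two extra assumptions of [5].

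The ingredients are known, and we prove those we need. The fractional-part observation is from [5], and the rounding of coefficients is from [4,5]. Lorenzo and de la Puente [10] showed that fixing a maximising pair in each row turns a real system into difference constraints. Butkovič [3] uses the Kleene star to minimise under such constraints. General two-sided systems are equivalent to mean-payoff games [1], for which strongly polynomial bounds have recently been announced [8]. We use no result on games.

Section 5 is independent of the main proof. It treats the IMLP for general finite matrices, the other topic of [5], by a variant of the Alternating Method [7] that needs no bisection.

## 2. Preliminaries

Inequalities, minima and rounding act entrywise, with $\lceil\varepsilon\rceil=\varepsilon$. The matrix $I$ has $0$ on the diagonal and $\varepsilon$ elsewhere, and $e_j$ is its $j$th column. An *operation* is an addition, subtraction, comparison or rounding.

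Suppose that every column of $A$ has a finite entry and that $u$ is finite. Put $(A\backslash u)_j=\min\{\lfloor u_i-a_{ij}\rfloor : a_{ij}\ne\varepsilon\}$. Directly from this definition,
$$Ax\le u\iff x\le A\backslash u\qquad(x\in\overline{\mathbb Z}^n). \tag{2.1}$$

Let $Q\in\overline{\mathbb Z}^{n\times n}$, and regard each finite $q_{ij}$ as the weight of an arc from $i$ to $j$. The greatest mean weight of a cycle is denoted by $\lambda(Q)$; it is $\varepsilon$ if there is no cycle. Define
$$Q^*=I\oplus Q\oplus\dots\oplus Q^{n-1},\qquad IV(Q)=\{x\in\mathbb Z^n: Qx\le x\}.$$
In [5] the latter set is written $IV^*(Q,0)$. Since $Qx\le x$ says that $q_{ij}\le x_i-x_j$ for all $i,j$, we have
$$x\in IV(Q)\iff -x\in IV(Q^T). \tag{2.2}$$

The next lemma is classical; see [2,4].

**Lemma 2.1.** *Let $Q\in\overline{\mathbb Z}^{n\times n}$.*

(a) *If $x\in IV(Q)$, then $\lambda(Q)\le0$ and $Q^*x\le x$.*

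(b) *If $\lambda(Q)\le 0$, then $Q^*$ has zero diagonal and $Q^*v\in IV(Q)$ for every $v\in\mathbb Z^n$.*

**Proof.** (a) Sum $q_{ij}\le x_i-x_j$ around a cycle for the first claim, and iterate $Qx\le x$ for the second.

(b) The entry $(Q^s)_{ij}$ is the greatest weight of a walk of length $s$ from $i$ to $j$. Deleting a cycle from a walk does not lower its weight. Hence $Q^*$ has zero diagonal and $Q^n\le Q^*$, so $QQ^*v\le Q^*v$. The vector $Q^*v\ge v$ is finite, and therefore integer. $\square$

The Floyd–Warshall algorithm [2,9] decides whether $\lambda(Q)\le0$, and if so computes $Q^*$, in $\mathcal O(n^3)$ operations. When stopped at the first positive diagonal entry, it only forms sums of at most $2n$ entries of $Q$. For rational data, the methods of Sections 3 and 4 are therefore also polynomial in the bit model.

## 3. Systems with Property OneFP

### 3.1. Reduction to two inequalities

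A pair $(A,B)$ of matrices over $\overline{\mathbb R}$ with $m$ rows has *Property OneFP* if the following holds for each row $i$. There is exactly one pair of indices $(r(i),r'(i))$ for which
$$\alpha_i=a_{i,r(i)}\quad\text{and}\quad\beta_i=b_{i,r'(i)}$$
are finite and have equal fractional parts, and these two entries are integers.

As in [5], the last requirement is only a normalisation, achieved by subtracting the common fractional part from the whole equation. The entries $\alpha_i$ and $\beta_i$ are the only integers in their rows, so one scan of the input locates them.

Let $A,B\in\overline{\mathbb R}^{m\times n}$ have Property OneFP. Define $G\in\overline{\mathbb Z}^{m\times n}$ and $P\in\overline{\mathbb Z}^{n\times m}$ by
$$G=\lceil A\oplus B\rceil,\qquad \text{column } i \text{ of } P\;=\;(-\alpha_i)e_{r(i)}\oplus(-\beta_i)e_{r'(i)}.$$
Thus $Pu\le x$ means precisely that
$$u_i\le\alpha_i+x_{r(i)}\quad\text{and}\quad u_i\le\beta_i+x_{r'(i)}\qquad\text{for all } i. \tag{3.1}$$

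**Proposition 3.1.** *For $x\in\mathbb Z^n$ and $u\in\mathbb R^m$,*
$$Ax=Bx=u\iff Gx\le u\ \text{ and }\ Pu\le x.$$
*When these conditions hold, $u$ is integer.*

**Proof.** If $Gx\le u$ and (3.1) hold, then $u\le Ax\le Gx\le u$ and $u\le Bx\le Gx\le u$.

Conversely, let $Ax=Bx=u$. For each $i$ there are $j,s$ with $u_i=a_{ij}+x_j=b_{is}+x_s$. These two coefficients are finite and differ by an integer, so $(j,s)=(r(i),r'(i))$. Hence (3.1) holds with equality and $u$ is integer. As $x$ and $u$ are both integer, $(A\oplus B)x\le u$ remains true when its coefficients are rounded up. This gives $Gx\le u$. $\square$

### 3.2. Two-sided systems

Call $u$ a *value* of a system if both sides equal $u$ at some integer solution. Every row of $A$ and of $G$ has a finite entry, so $Ax$ and $Gx$ are finite for integer $x$. We now eliminate $u$ and $x$ in turn from Proposition 3.1.

**Theorem 3.2.** *Let $A,B\in\overline{\mathbb R}^{m\times n}$ have Property OneFP.*

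(a) *The set of integer solutions of $Ax=Bx$ is $IV(PG)$.*

(b) *The set of its values is $IV(GP)$.*

**Proof.** If $x$ is an integer solution with value $u$, then $u$ is integer, $PGx\le Pu\le x$ and $GPu\le Gx\le u$.

If $x\in IV(PG)$, then Proposition 3.1 applies with $u=Gx$.

Finally, let $u\in IV(GP)$. A variable that occurs in no equation affects neither the values nor $GP$, so we may assume that every column of $G$ has a finite entry. Put $x=G\backslash u$. By (2.1) we have $Gx\le u$, and also $Pu\le x$ because $G(Pu)\le u$. So $x$ is a solution with value $u$. $\square$

**Corollary 3.3.** *Under Property OneFP, $\mathcal O(mn+n^3)$ operations suffice to find an integer solution of (1.2) or to show that there is none.*

**Proof.** Since $P$ has at most $2m$ finite entries, $PG$ can be formed in $\mathcal O(mn+n^2)$ operations. Apply Lemma 2.1 and the Floyd–Warshall algorithm to it. $\square$

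This implies the bound $\mathcal O((m+n)^3)$ of [5, Corollary 4.9].

### 3.3. Separated variables

**Theorem 3.4** ([5, Theorem 4.6 and Corollary 4.7])**.** *Let $A\in\overline{\mathbb R}^{m\times n}$ and $B\in\overline{\mathbb R}^{m\times k}$ have Property OneFP, and define $W\in\overline{\mathbb Z}^{m\times m}$ by*
$$w_{ij}=\max\big(\lceil a_{j,r(i)}\rceil-\alpha_i,\ \lceil b_{j,r'(i)}\rceil-\beta_i\big).$$
*The values of $Ax=By$ are exactly the vectors $-z$ with $z\in IV(W)$. In particular, the system has an integer solution if and only if $\lambda(W)\le0$. Given $r$ and $r'$, this can be decided in $\mathcal O(m^3)$ operations, and $\mathcal O(m(n+k))$ more produce a solution.*

**Proof.** Write the system as
$$(A\,|\,\varepsilon)\binom xy=(\varepsilon\,|\,B)\binom xy,$$
where $\varepsilon$ denotes a block of entries $\varepsilon$. This pair has Property OneFP, with $G=(\lceil A\rceil\,|\,\lceil B\rceil)$ and $(GP)_{ji}=w_{ij}$. Thus $GP=W^T$, and the values are given by Theorem 3.2(b) and (2.2). Lemma 2.1 gives the criterion. The Floyd–Warshall algorithm tests it and supplies some $z\in IV(W)$.

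The solution constructed in Theorem 3.2 is $x=A\backslash(-z)$, $y=B\backslash(-z)$, with arbitrary integers for variables that occur in no equation. $\square$

**Remark 1.** Like the bound $\mathcal O(m^3+n+k)$ in [5], our bound for the decision omits the scan of the $m(n+k)$ input entries that locates $r$ and $r'$.

## 4. Programs with Property OneFP

Let $A,B\in\overline{\mathbb R}^{m\times n}$, $c,d\in\overline{\mathbb R}^m$ and $f\in\mathbb R^n$, and let $IS$ be the feasible set of (1.3). Suppose that $((A|c),(B|d))$ has Property OneFP. Form $G$ and $P$ from this pair, and put $Q=PG$, a matrix of order $n+1$. By Theorem 3.2(a),
$$x\in IS\iff (x,0)\in IV(Q). \tag{4.1}$$
For $j=1,\dots,n$ define
$$\ell_j=(Q^*)_{j,n+1}\in\mathbb Z\cup\{-\infty\},\qquad h_j=-(Q^*)_{n+1,j}\in\mathbb Z\cup\{+\infty\}.$$
We evaluate $f$ at $\ell$ and $h$ by the formula in (1.3).

**Theorem 4.1.** *Let $((A|c),(B|d))$ have Property OneFP. Then $IS\neq\emptyset$ if and only if $\lambda(Q)\le0$. In that case*
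$$\inf_{x\in IS}f(x)=f(\ell),\qquad \sup_{x\in IS}f(x)=f(h),$$
*and each is attained if it is finite. Both versions of the IMLP can be solved in $\mathcal O(mn+n^3)$ operations.*

**Proof.** Let $x\in IS$. By (4.1) and Lemma 2.1(a), we have $\lambda(Q)\le0$ and $Q^*(x,0)\le(x,0)$. The last column and the last row of $Q^*$ give $\ell\le x\le h$. Hence $f(\ell)\le f(x)\le f(h)$.

Now let $\lambda(Q)\le0$. Let $\gamma$ be the largest entry of $Q^*$, take an integer $t\ge0$, and put $v=(-t-\gamma,\dots,-t-\gamma,0)$. Entry $j$ of $Q^*v$ is the maximum of $(Q^*)_{j,n+1}$ and of terms that are at most $-t$. In particular, the last entry is $0$. By Lemma 2.1(b) and (4.1),
$$Q^*v=(x^-,0),\qquad x^-\in IS,\qquad x^-_j\le\max(\ell_j,-t).$$
The same argument for $Q^T$, whose star is $(Q^*)^T$, together with (2.2) gives
$$-\big((Q^*)^Tv\big)=(x^+,0),\qquad x^+\in IS,\qquad x^+_j\ge\min(h_j,t).$$
So $IS\ne\emptyset$, and letting $t\to\infty$ proves both formulas.

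If $f(\ell)$ is finite, then $x^-$ is a minimiser as soon as $t\ge\max_jf_j-f(\ell)$. If $f(h)$ is finite, then $h$ is finite, and $x^+=h$ is a maximiser as soon as $t\ge\max_jh_j$.

Forming $Q$ and running the Floyd–Warshall algorithm takes $\mathcal O(mn+n^3)$ operations. The rest takes $\mathcal O(n^2)$. $\square$

The bounds in [5, Proposition 6.2] are $\mathcal O((m+n)^3)$ times logarithmic factors, so this completes the proof of the main result of [5].

## 5. Programs with general finite matrices

We now drop Property OneFP. Instead, let all entries of $A,B,c,d,f$ lie in $[-K,K]$, where $K$ is a positive integer. Put
$$U(x)=\min(Ax\oplus c,\ Bx\oplus d),\qquad T(x)=(A\oplus B)\backslash U(x).$$
Both maps preserve order, and $T(x)\ge-2K$ because $U(x)\ge-K$. Two vectors are equal exactly when their maximum is at most their minimum. By (2.1), an integer $x$ is therefore feasible if and only if $c\oplus d\le U(x)$ and $x\le T(x)$. We use a decreasing iteration of a standard kind; compare [1,7].

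**Algorithm: DESCENT**

Input: $v\in\mathbb Z^n$.

Output: The greatest $x\in IS$ with $x\le v$, or failure if no feasible vector lies below $v$.

1. $x:=v$.
2. If $c\oplus d\not\le U(x)$, then STOP (failure).
3. If $x\le T(x)$, then STOP (return $x$).
4. $x:=\min(x,T(x))$, go to 2.

To see that the algorithm is correct, let $y\in IS$ and $y\le x$. Then $c\oplus d\le U(y)\le U(x)$ and $y\le T(y)\le T(x)$. Thus $y$ prevents failure and stays below $x$. Step 4 always lowers a coordinate, and never to less than $-2K$, so the algorithm stops. Each pass takes $\mathcal O(mn)$ operations.

**Theorem 5.1.** *For data in $[-K,K]$, with $K$ a positive integer, both versions of the IMLP can be solved in $\mathcal O(mn^2K)$ operations. The same bound holds for finding an integer solution of (1.2) or showing that there is none.*

**Proof.** If an integer vector $y$ has a coordinate of at least $2K+1$, then $Ay>c$ and $By>d$, so $y$ is feasible exactly when $Ay=By$. A feasible $y$ of this kind therefore stays feasible when we shift all its coordinates equally to make the largest any integer $\ge2K+1$.

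Run DESCENT from $v=(2K+1,\dots,2K+1)$. The shifting argument gives three possibilities.

- If the run fails, then $IS=\emptyset$.
- If it returns $x$ with a coordinate equal to $2K+1$, then $f$ is unbounded above.
- Otherwise $x$ is the greatest element of $IS$, and it maximises $f$.

For $c=d=0$, the second outcome occurs exactly when (1.2) has an integer solution, and $x$ is then such a solution.

It remains to minimise when $IS\neq\emptyset$. For $x\le-2K$ the constraint reads $c=d$. So if $c=d$, then $f$ is unbounded below. If $c\ne d$, every feasible $x$ has a coordinate above $-2K$, and hence $f(x)\ge-3K$. In this case take the returned $x$ and an index $j$ with $f_j+x_j=f(x)$, noting that $x_j\ge-4K$. Decrease $x_j$ by one and run DESCENT from the resulting vector. Repeat until a run fails.

Coordinates never increase, and they stay in $[-4K-1,2K+1]$. Every pass except the last leads to a decrease, so there are $\mathcal O(nK)$ passes in total.

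Let $\bar x$ be the last vector returned, and suppose that $y\in IS$ has $f(y)<f(\bar x)$. After shifting $y$ down if necessary, we have $y\le v$. DESCENT preserves $y\le x$. So does each unit decrease, because
$$f_j+y_j\le f(y)<f(\bar x)\le f(x)=f_j+x_j.$$
The last run could then not have failed. Hence $\bar x$ is a minimiser. $\square$

For comparison, [5, Corollaries 5.14 and 5.16] give $\mathcal O(mn(m+n)K\log K)$ for minimisation, with a further factor $\log n$ for maximisation.

## References

[1] M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, International Journal of Algebra and Computation 22 (2012) 1250001.

[2] P. Butkovič, Max-Linear Systems: Theory and Algorithms, Springer-Verlag, London, 2010.

[3] P. Butkovič, On tropical linear and integer programs, arXiv:1709.08983, 2017.

[4] P. Butkovič, M. MacCaig, On integer eigenvectors and subeigenvectors in the max-plus algebra, Linear Algebra and its Applications 438 (2013) 3408–3424.

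[5] P. Butkovič, M. MacCaig, On the integer max-linear programming problem, Discrete Applied Mathematics 162 (2014) 128–141.

[6] P. Butkovič, M. MacCaig, A strongly polynomial method for solving integer max-linear optimization problems in a generic case, Journal of Optimization Theory and Applications 165 (2015) 941–963.

[7] R.A. Cuninghame-Green, P. Butkovič, The equation $Ax=By$ over (max, +), Theoretical Computer Science 293 (2003) 3–12.

[8] Explicit strongly polynomial bounds for mean-payoff and parity games, preprint, arXiv:2612.09645, 2026.

[9] R.W. Floyd, Algorithm 97: Shortest path, Communications of the ACM 5 (1962) 345.

[10] E. Lorenzo, M.J. de la Puente, An algorithm to describe the solution set of any tropical linear system $A\odot x=B\odot x$, Linear Algebra and its Applications 435 (2011) 884–901.
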